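\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\yref}{y_{\rm ref}}
\newcommand{\fA}{\mathfrak A}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The narrowest funnel for a drill string with unknown friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the bit velocity of a drill string can be controlled from the surface. The string is a wave equation with known coefficients whose impedance has bounded variation. Friction along the string follows an unknown time-invariant law with known bounds on its size and variation; it may be set-valued and non-monotone. The torque on the bit is an arbitrary function of time bounded by $M$. The reference is known one travel time $\omega$ in advance, and the funnel is sufficiently wide up to some time $T>5\omega$. We prove that the true tracking error can be kept uniformly inside the funnel if, and only if, the infimum of its radius after $T$ exceeds an explicit number $\lambda_*$. For odd friction laws, $\lambda_*=M\int_0^{2\omega}|g|$, where $g$ is the impulse response of the bit. Thus the size of the distributed friction has no influence on the limit. The controller combines linear feedback with a fast standing wave that is large along the string and small at the bit. It keeps the energy and the local $L^2$-norm of the torque bounded, and it tolerates small errors in the coefficients and the travel time. We also construct a log-Lipschitz string on which no funnel can be maintained with a torque that is bounded in this sense.
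\end{abstract}

\noindent\textbf{Keywords:} drill string, funnel control, performance limitation, set-valued friction, dither

\section{Introduction}

A drill bit is driven through a long elastic pipe, and the rig observes only the upper end of this pipe. The resistance of the rock changes as drilling proceeds. The pipe also rubs against the borehole, according to a law that is poorly known. The resulting torsional oscillations can bring the bit to a halt. Controllers against this stick-slip motion have been derived from flatness and backstepping \cite{Sagert}, from adaptation to a linearized friction law \cite{BPK}, and from Lyapunov functionals \cite{TJ,VFP}.

Funnel control \cite{IRS,survey} asks that the tracking error obey a prescribed bound at all times. Berger, Govindaraj, Mitra and Reis \cite{BGMR} posed this problem for the bit velocity. In terms of the angular velocity $v$ and the torque $\sigma$, their model reads
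\begin{equation}\label{model}
\begin{gathered}
\rho(\xi)v_t=\sigma_\xi+f,\qquad G(\xi)^{-1}\sigma_t=v_\xi,\qquad 0<\xi<\ell,\\
J\dot y(t)=-\sigma(\ell,t)+d(t),\qquad y=v(\ell,\cdot),\quad u=\sigma(0,\cdot),\quad z=v(0,\cdot).
\end{gathered}
\end{equation}
Here $\rho$ is the density, $G$ the shear modulus and $J$ the inertia of the bit. We have divided the bit equation by the constant $\Gamma$ of \cite{BGMR}. The top torque $u$ is the input, the top velocity $z$ is measured, and the bit velocity $y$ is to be controlled. For the friction torques we assume
\begin{equation}\label{friction}
f(\xi,t)\in-F_d(\xi,v(\xi,t)),\qquad |d(t)|\le M .
\end{equation}
The second condition covers every bit friction bounded by $M>0$, however it depends on speed, time or history. A known mean value of $d$ can be removed by adding a constant to $\sigma$.

For constant coefficients and bounded, monotone, single-valued friction, \cite[Thm.~4.4]{BGMR} confines a \emph{corrected} error to the funnel, following an idea from \cite{BBHR}. The correction is not prescribed. Moreover, the feedback uses a delayed value of $y$, which is reconstructed exactly from $z$ only if $F_d=0$. Variable coefficients and errors in the travel time are left open there. The later results of Hastir and Reis \cite{HR1,HR2} prescribe the error of a position at the actuated port of a passive system. Dong, Guo and Berger \cite{DGB} compute the least input level that maintains given constraints for an uncertain double integrator. We know of no result that decides which funnels are feasible for the \emph{true} error $y-\yref$ in \eqref{model}, \eqref{friction}.

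We answer this question, apart from an initial phase. Define the impedance and the travel times by
\[
Z=\sqrt{\rho G},\qquad \tau(\xi)=\int_0^\xi\sqrt{\rho/G},\qquad \omega=\tau(\ell).
\]
Let $g$ be the bit velocity of the frictionless string after a unit impulse on the bit. Suppose that $Z$ has bounded variation, that the size and variation of $F_d(\xi,\cdot)$ obey a known bound, and that its even part is bounded by $a$. Then the limit of accuracy after any time $T>5\omega$ is
\begin{equation}\label{lambda}
\lambda_*=M\int_0^{2\omega}|g(s)|\,ds+\min\{M,a\ell\}\,\Big|\int_0^{2\omega}g(s)\,ds\Big| .
\end{equation}
The precise statement is Theorem~\ref{thm:main}. The bound on $F_d$ does not occur in \eqref{lambda}. Odd distributed friction of any size costs no accuracy, and arbitrary asymmetry at most doubles the error. This is a nonlinear effect. If $f$ is merely a bounded disturbance, then the error grows at least linearly with its bound (Remark~\ref{rem:linear}).

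The reason is the inertia of the bit. A standing wave of high frequency $\kappa$ that has amplitude $\kappa^{-1/2}$ at the bit has amplitude of order $\kappa^{1/2}$ along most of the string. The distributed friction then responds almost exclusively to this wave, and it averages to a static load. The price is a top torque that grows as the error approaches $\lambda_*$.

Several ingredients are known. For linear plants with dead time, $L^1$-norms of truncated impulse responses arise as performance limits in the work of Dahleh and Ohta \cite{DO} and Mirkin \cite{Mirkin}. The case of constant $Z$ and $F_d=0$ is essentially of that kind. Lower bounds from indistinguishable data are standard in optimal recovery \cite{MR}. Averaging a nonlinearity by a fast signal is the method of dither \cite{ZS,Thomsen}. The bit velocity is used as a flat output in \cite{Sagert}. Sidewise estimates and exponential decay for coefficients of bounded variation go back to \cite{CoxZ,FCZ}, and Sara\c c and Zuazua \cite{SZ} use the former for open-loop tracking. We prove the versions we need. Our counterexample for rough strings adapts the resonant coefficients of \cite{CZ,FZ}. What is new is the exact limit in the presence of unknown nonlinear distributed friction, and the use of a dither that the controlled output hardly feels.

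\subsection{Control objective}\label{ssec:objective}

A \emph{controller} is a causal map $\mathcal C:L^2_{\rm loc}(\R_{\ge0})\to L^2_{\rm loc}(\R_{\ge0})$ with the following property. For every initial state and all bounded measurable functions $f,d$, the linear system \eqref{model} with $u=\mathcal C(z)$ has exactly one solution on each interval $[0,t]$, in the sense of Section~\ref{ssec:motions}. The map may be nonlinear, time-varying or adaptive. It may depend on the string, on the friction bounds and on the reference $\yref\in W^{1,\infty}(\R_{\ge0})$, but not on $F_d$, $d$ or the initial state.

Fix a class of laws $F_d$ and a number $R\ge0$. A function $\psi:\R_{\ge0}\to(0,\infty)$ is a \emph{feasible funnel} if there are a controller and $\varepsilon>0$ such that
\[
|y(t)-\yref(t)|\le\psi(t)-\varepsilon
\]
holds for every law in the class and every closed-loop solution of \eqref{model}, \eqref{friction} with $\|x(0)\|\le R$, as long as the solution exists. Here $x=(v,\sigma,y)$ is the state.

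\subsection{Notation}

We equip $X=L^2(0,\ell)^2\times\R$ with its standard inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Convolution in time is denoted by $*$, and signals on $\R_{\ge0}$ are extended by zero. The set-valued sign function is $\Sgn$, so that $\Sgn0=[-1,1]$. The letter $C$ denotes constants that depend only on $\ell$ and on the number $K$ in Assumption~\ref{ass}.

\subsection{Organization of the article}

Section~\ref{sec:open} contains the assumptions and the linear theory. Section~\ref{sec:lower} proves the lower bound. The controller and the main theorem are in Section~\ref{sec:design}. Section~\ref{sec:rough} treats rough coefficients, Section~\ref{sec:examples} gives two applications, and Section~\ref{sec:concl} concludes.

\section{The open-loop system}\label{sec:open}

\subsection{Physical assumptions}

\begin{assumption}\label{ass}
For some $K\ge1$ we have $K^{-1}\le\rho,G,J\le K$, the functions $\rho,G$ are measurable, and $\log Z$ has total variation at most $K$.
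\end{assumption}

\begin{defn}[Friction laws]\label{def:F}
Let $0\le a\le D$. The class $\mathcal F(D,a)$ consists of the maps $F_d:[0,\ell]\times\R\rightrightarrows[-D,D]$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\sum_j\diam F_d(\xi,I_j)\le2D$ for every $\xi$ and every family of disjoint intervals $I_j$ of length at least one.
\item $F_d$ has a Borel selection $F$ with $|F(\xi,v)+F(\xi,-v)|\le2a$ for all $\xi,v$.
\end{enumerate}
\end{defn}

The choice $a=0$ gives odd laws, and $a=D$ imposes no symmetry. Property (i) holds for all monotone laws bounded by $D$, so the distributed laws of \cite[Assumption~4.1]{BGMR} are covered. Symmetric Coulomb and Stribeck laws with stiction belong to $\mathcal F(D,0)$ for large $D$.

\subsection{Motions of the linear string}\label{ssec:motions}

The variation of $Z$ plays no role in this subsection. Put $H=\diag(\rho,G^{-1},J)$ and
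\[
X_1=\{(v,\sigma,y)\in H^1(0,\ell)^2\times\R\mid v(\ell)=y\},\qquad \fA x=(\sigma_\xi,v_\xi,-\sigma(\ell))\quad(x\in X_1).
\]
Then \eqref{model} reads $H\dot x=\fA x+b$ with $b=(f,0,d)$. We also allow a general $X$-valued forcing $b$. Integration by parts gives
\begin{equation}\label{green}
\langle\fA x,\tilde x\rangle+\langle x,\fA\tilde x\rangle=-\sigma(0)\tilde v(0)-v(0)\tilde\sigma(0),\qquad x,\tilde x\in X_1 .
\end{equation}
A \emph{classical motion} is a solution that is $C^1$ in $X$ and continuous in $X_1$. We always write
\[
w=u-z .
\]
By \eqref{green}, the energy $E=\frac12\langle Hx,x\rangle$ satisfies $\dot E=-z^2-wz+\langle b,x\rangle$. Hence
\begin{equation}\label{energy}
\max_{[0,t]}\|x\|+\|z\|_{L^2(0,t)}\le C\big(\|x(0)\|+\|w\|_{L^2(0,t)}+\|b\|_{L^1(0,t;X)}\big).
\end{equation}

We use two facts from \cite[proofs of Thm.~3.3 and Cor.~3.4]{BGMR}. With respect to the energy inner product, the restriction of $H^{-1}\fA$ to $\{\sigma(0)=0\}$ is skew-adjoint, and its restriction to $\{\sigma(0)=v(0)\}$ generates a contraction semigroup. So classical motions exist for a dense set of data $(x(0),b,w)\in X\times L^1_{\rm loc}\times L^2_{\rm loc}$. By \eqref{energy}, all such data determine a continuous $x$ and signals $z,u\in L^2_{\rm loc}$. We call the result a \emph{motion}. Motions depend linearly, causally and time-invariantly on the data. A \emph{solution} of \eqref{model}, \eqref{friction} is a motion whose forcing $b=(f,0,d)$ satisfies \eqref{friction} almost everywhere.

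Let $x^g=(v^g,\sigma^g,g)$ be the motion with $x^g(0)=(0,0,1/J)$, $b=0$ and $w=0$. This defines the continuous function $g$ in \eqref{lambda}. By Duhamel's formula, $d*x^g$ is the motion from rest with $b=(0,0,d)$ and $w=0$.

\begin{lem}\label{lem:basic}
Let $x$ be a motion.
\begin{enumerate}[label=(\alph*)]
\item If $x(0)=0$, $b=0$ and $w=0$ on $[0,t_1]$, then $y=0$ on $[0,t_1+\omega]$.
\item Let $x(0)=0$, $w=0$ and $b=(f,0,d)$. If $f(\xi,t)=0$ for $t<t_1-\tau(\xi)$ and $d(t)=0$ for $t<t_1-\omega$, then $z=0$ on $[0,t_1]$.
\item If $x^*$ is another motion and $\Sigma=\diag(1,-1,1)$, then
\begin{multline*}
\langle Hx(t),\Sigma x^*(0)\rangle-\langle Hx(0),\Sigma x^*(t)\rangle=(w^**z-w*z^*)(t)\\
+\int_0^t\big(\langle b(s),\Sigma x^*(t-s)\rangle-\langle x(s),\Sigma b^*(t-s)\rangle\big)\,ds .
\end{multline*}
\item If $\|x\|,\|b\|\le N$ on $[t,t+r]$ and $0<r\le\ell$, then $|y(t+r)-y(t)|\le CN\sqrt r$.
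\end{enumerate}
\end{lem}

\begin{proof}
We compute with classical motions. The integrated identities and inequalities extend to all motions by \eqref{energy}.

Let $q(\xi,t)=\max\{0,t_1\pm\tau(\xi)-t\}^2$. Since $2\tau'|\sigma v|\le\rho v^2+\sigma^2/G$, we have for $b=(f,0,d)$
\[
\frac12\frac{d}{dt}\Big(\int_0^\ell q\,(\rho v^2+\sigma^2/G)\,d\xi+q(\ell,t)Jy^2\Big)\le-q(0,t)uz+\int_0^\ell qfv\,d\xi+q(\ell,t)\,d(t)y .
\]
In (a) take the sign $+$. The right-hand side is then nonpositive, so $q(\ell,t)y^2=0$. In (b) take the sign $-$. The right-hand side is $-q(0,t)z^2$, which must therefore vanish.

For (c), differentiate $s\mapsto\langle Hx(s),\Sigma x^*(t-s)\rangle$ and use $\Sigma\fA=-\fA\Sigma$ and \eqref{green}.

For (d), let $p=(\max\{0,1-(\ell-\xi)/r\},0,1)\in X_1$. Then $\frac d{dt}\langle Hx,p\rangle=-\langle x,\fA p\rangle+\langle b,p\rangle$ by \eqref{green}. The claim follows from $\|\fA p\|=r^{-1/2}$ and $|\langle Hx,p\rangle-Jy|\le CN\sqrt r$.
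\end{proof}

\subsection{Sidewise solution of the wave equation}

If $b=0$, then $W=(v,\sigma)^\top$ satisfies
\[
W_\xi=QW_t,\qquad Q=\begin{pmatrix}0&1/G\\ \rho&0\end{pmatrix}=\tau'\begin{pmatrix}0&1/Z\\ Z&0\end{pmatrix}.
\]
Let $\Phi(\xi,\xi',s)$ solve $\partial_\xi\Phi=sQ\Phi$ with $\Phi(\xi',\xi',s)=I$. It is entire in $s$. Under Assumption~\ref{ass},
\begin{equation}\label{Phi}
\|\Phi(\xi,\xi',s)\|\le Ce^{|\re s|\,|\tau(\xi)-\tau(\xi')|}.
\end{equation}
To see this, let $Z$ first be a step function, and let $(v,\sigma)^\top$ solve this ordinary differential equation. Where $Z$ is constant, $r_\pm=Z^{1/2}v\pm Z^{-1/2}\sigma$ solves $r_\pm'=\pm s\tau'r_\pm$. At a jump, the norm of $(r_+,r_-)$ changes at most by the factor $e^{|\Delta\log Z|/2}$. This gives \eqref{Phi}. In general, keep $\tau'$ fixed and approximate $Z$ in $L^1$ by step functions with the same bounds and no larger logarithmic variation.

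By the Paley--Wiener--Schwartz theorem, $\Phi(\xi,\xi',\cdot)$ is the Laplace transform of a real distribution supported in $[-\omega,\omega]$. Denote convolution with this distribution by $\Phi(\xi,\xi',\partial_t)$. Its norm on $L^2(\R)$ is at most $C$. For $\eta\in C^\infty(\R)$ put
\[
\begin{pmatrix}v[\eta]\\ \sigma[\eta]\end{pmatrix}(\xi,\cdot)=\Phi(\xi,\ell,\partial_t)\begin{pmatrix}\eta\\-J\dot\eta\end{pmatrix},\qquad x[\eta]=(v[\eta],\sigma[\eta],\eta).
\]
Then $x[\eta]$ is a classical motion on $\R$ with $b=0$ and bit velocity $\eta$. For compactly supported $\eta$ this follows by Fourier inversion, which also gives the pointwise bound $|x[\eta]|\le C\|\eta\|_{H^2}$. The general case follows by a cutoff, because $x[\eta](t)$ depends only on $\eta|_{[t-\omega,t+\omega]}$. In the same way, for each $h>0$,
\begin{equation}\label{flat}
\sup_\xi\big(|x[\eta](\xi,t)|+|\partial_tx[\eta](\xi,t)|\big)\le C_h\|\eta\|_{C^3([t-\omega-h,\,t+\omega+h])}.
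\end{equation}
We write $u[\eta]$ and $z[\eta]$ for the top torque and top velocity of $x[\eta]$.

\begin{lem}\label{lem:side}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*)]
\item A classical motion with $b=0$ on $[t_1,t_2]$, $t_2-t_1>2\omega$, satisfies
\[
\|W(\xi,\cdot)\|_{L^2(t_1+\omega,t_2-\omega)}\le C\|W(\xi',\cdot)\|_{L^2(t_1,t_2)}\qquad\text{for all }\xi,\xi'\in[0,\ell].
\]
\item There is $C_0=C_0(K,\ell)\ge1$ such that every motion with $w=0$ satisfies
\[
\|x(t)\|+\|z\|_{L^2(t-1,t)}\le C_0\big(\|x(0)\|+\|b\|_{L^\infty(0,t;X)}\big),\qquad t\ge0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\theta\in C_c^\infty(t_1,t_2)$ satisfy $0\le\theta\le1$ and $\theta=1$ on $[t_1+r,t_2-r]$. Fourier transformation in time and variation of constants give
\[
\theta W(\xi,\cdot)=\Phi(\xi,\xi',\partial_t)\big(\theta W(\xi',\cdot)\big)-\int_{\xi'}^\xi\Phi(\xi,\xi'',\partial_t)\big(\dot\theta\,Q(\xi'')W(\xi'',\cdot)\big)\,d\xi'' .
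\]
The integral vanishes on $(t_1+r+\omega,t_2-r-\omega)$. Take $L^2$-norms and let $r\to0$.

(b) Consider first a classical motion with $b=0$ and $w=0$. Apply (a) on $[0,t_2]$, $t_2=2\omega+1$, with $\xi'=0$ and all $\xi$, including $\xi=\ell$. As $E$ is nonincreasing,
\[
E(t_2)\le\int_\omega^{\omega+1}E\le C\int_0^{t_2}z^2=C\big(E(0)-E(t_2)\big).
\]
So the semigroup decays exponentially, with constants that depend only on $K$ and $\ell$. Duhamel's formula gives the bound on $x$, and \eqref{energy} then gives the bound on $z$.
\end{proof}

\section{A lower bound for all controllers}\label{sec:lower}

The two terms of \eqref{lambda} come from two things that cannot be observed in time. One is the bit torque during the last round trip. The other is a static twist that is balanced between the borehole wall and the bit.

\begin{prop}\label{prop:lower}
Consider any controller and any reference.
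\begin{enumerate}[label=(\alph*)]
\item For every $t\ge2\omega$ there is a closed-loop solution such that $F_d$ is a constant in $[-a,a]$, $\|x(0)\|\le\sqrt\ell\,\min\{M,a\ell\}$, and $|y(t)-\yref(t)|\ge\lambda_*$.
\item For $F_d=0$ and any initial state there is a single $d$ with $|d|\le M$ such that $|y-\yref|\ge M\int_0^{2\omega}|g|$ at all the times $2\omega,4\omega,6\omega,\dots$
\end{enumerate}
\end{prop}

\begin{proof}
Let $|c|\le M$. The constant state $(0,-c\xi/\ell,0)$ is a motion with $f=c/\ell$, $d=-c$ and $u=z=0$. Add to it the motion from rest with $w=0$, $f=0$ and bit torque
\[
s\mapsto\big(c+M\sgn g(t-s)\big)\mathbf 1_{[t-2\omega,t]}(s).
\]
Call the sum $x^\sharp$. Its bit torque is bounded by $M$, and
\[
y^\sharp(t)=M\int_0^{2\omega}|g|+c\int_0^{2\omega}g .
\]
By Lemma~\ref{lem:basic}(b), $u^\sharp=z^\sharp=0$ on $[0,t-\omega]$.

Let $x^0$ be any closed-loop motion. Let $x^\pm$ be the closed-loop motions whose initial state and forcing are those of $x^0\pm x^\sharp$. On $[0,t-\omega]$ the motions $x^0\pm x^\sharp$ have the same $u$ and $z$ as $x^0$. By causality they satisfy the feedback law there, so they coincide with $x^\pm$ on this interval. Lemma~\ref{lem:basic}(a), applied to $x^\pm-(x^0\pm x^\sharp)$, gives
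\begin{equation}\label{pm}
y^\pm(t)=y^0(t)\pm y^\sharp(t).
\end{equation}
One of these values is at distance at least $|y^\sharp(t)|$ from $\yref(t)$.

For (a), let $x^0$ have zero initial state and forcing, and take $c=\min\{M,a\ell\}\sgn\int_0^{2\omega}g$. For (b), take $c=0$ and argue inductively. At $t=2n\omega$, let $x^0$ have the torque already chosen on $[0,t-2\omega)$, extended by zero, and keep the sign that gives the larger error.
\end{proof}

\begin{rem}\label{rem:linear}
Suppose that $f$ could be any function with $|f|\le D$. Take $c=0$ and let $x^\sharp$ also be driven by $f(\xi,s)=D\sgn v^g(\xi,t-s)$ for $0<t-s<\omega+\tau(\xi)$. Lemma~\ref{lem:basic}(b), (c) and the same proof give the lower bound
\[
M\int_0^{2\omega}|g|+D\int_0^\ell\int_0^{\omega+\tau(\xi)}|v^g(\xi,s)|\,ds\,d\xi .
\]
The coefficient of $D$ is positive because $g(0)\ne0$. So a limit that is independent of $D$ can only be reached by exploiting the dependence of $f$ on $v$.
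\end{rem}

\section{Controller design}\label{sec:design}

Let Assumption~\ref{ass} hold and fix $T>5\omega$. The design parameters are a frequency $\kappa\ge1$ and a step $h$ with $0<h\le\min\{1,\ell\}$ and $5\omega+4h\le T$. Choose $m\in C_c^\infty(0,h)$ with $m\ge0$ and $\int m=1$, and put $\chi(t)=\int_{-\infty}^tm$.

We cut off the smoothed impulse response after one round trip:
\[
\beta_0=\big(1-\chi(\cdot-2\omega-h)\big)(m*g),\qquad
\beta=\begin{cases}\beta_0,&a\ell\le M,\\ \beta_0-\big(\int\beta_0\big)\,m(\cdot-2\omega-h),&a\ell>M.\end{cases}
\]
The function $\beta$ is smooth, is supported in $[0,2\omega+2h]$, and equals $m*g$ on $(-\infty,2\omega+h]$. As $h\to0$ we have $\beta_0\to g\mathbf 1_{[0,2\omega]}$ in $L^1$. In the second case, $\int\beta=0$ and $\|\beta\|_{L^1}\le\|\beta_0\|_{L^1}+|\int\beta_0|$. Hence in both cases
\begin{equation}\label{beta}
\limsup_{h\to0}\Big(M\|\beta\|_{L^1}+a\ell\Big|\int\beta\Big|\Big)\le\lambda_* .
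\end{equation}

Next define
\[
x^*=m*x^g+x[\beta-m*g],\qquad k=u[\beta-m*g]-z[\beta-m*g].
\]
Then $x^*$ is smooth in time with values in $X_1$. It is a motion with $b^*=(0,0,m)$, $w^*=k$ and $y^*=\beta$, and it vanishes for $t\le0$. For $t\ge2\omega+2h$ both $b^*$ and $W^*(\ell,\cdot)$ vanish. So Lemma~\ref{lem:side}(a) gives $x^*(t)=0$ for $t\ge3\omega+2h$. It follows that $k$ is smooth and
\begin{equation}\label{supp}
\operatorname{supp}k\subset[\omega+h,3\omega+2h].
\end{equation}
Integrating $v^*_\xi=G^{-1}\sigma^*_t$ over time also shows that
\begin{equation}\label{mean}
\int_\R v^*(\xi,s)\,ds=\int_\R\beta\qquad\text{for all }\xi\in[0,\ell].
\end{equation}

The controller is
\begin{equation}\label{FC}
\boxed{\begin{aligned}
\zeta(t)&=z(t)-z[\eta](t),\\
\eta(t)&=\chi(t-T+h)\,(m*\yref-k*\zeta)(t)+\chi(t-\omega)\,\kappa^{-1/2}\sin\kappa t,\\
u(t)&=u[\eta](t)+\zeta(t).
\end{aligned}}
\end{equation}
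The signal $\eta$ is the bit velocity commanded to a frictionless model, and $\zeta$ is the measured deviation from this model. The term $k*\zeta$ predicts the deviation at the bit. The sinusoid creates the standing wave. The value $u(t)$ requires the reference up to time $t+\omega$.

By \eqref{supp}, $\zeta|_{[0,t]}$ determines $\eta$ up to time $t+\omega+h$, and hence $x[\eta]$ up to time $t+h$. Thus \eqref{FC} can be evaluated in steps of length $h$. On each step, $w=u[\eta]-z[\eta]$ is a smooth function that is known beforehand. So \eqref{FC} is a controller in the sense of Section~\ref{ssec:objective}. For the same reason, closed-loop existence for a specific friction law reduces to open-loop existence, which \cite[Cor.~3.4]{BGMR} treats for monotone laws. Our estimates apply to every solution and do not require uniqueness.

For $t\ge2\omega+h$, the sinusoid in \eqref{FC} contributes $(A(\xi)\sin\kappa t,\,S(\xi)\cos\kappa t)$ to $(v[\eta],\sigma[\eta])$, where
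\begin{equation}\label{AS}
A'=-\kappa S/G,\qquad S'=\kappa\rho A,\qquad A(\ell)=\kappa^{-1/2},\qquad S(\ell)=-J\kappa^{1/2}.
\end{equation}
The next lemma is the central step. It requires no regularity of the remaining velocity $\tilde v$. This matters because friction itself generates waves at the frequency $\kappa$.

\begin{lem}[Averaging of the distributed friction]\label{lem:dither}
Let $I$ be a compact interval of length at most $3\omega+2$, and let $F_d\in\mathcal F(D,a)$. Suppose that $\|\tilde v(\cdot,t)\|_{L^2}\le N$ on $I$, and that $f$ is measurable with
\[
f(\xi,t)\in-F_d\big(\xi,A(\xi)\sin\kappa t+\tilde v(\xi,t)\big)\qquad\text{a.e. on }(0,\ell)\times I .
\]
Then there is a measurable $\bar f:[0,\ell]\to[-a,a]$ such that, for all $p\in C^1(I,C[0,\ell])$,
\[
\Big|\int_I\int_0^\ell(f-\bar f)\,p\,d\xi\,dt\Big|\le CD(1+N^2)\,\kappa^{-1/10}\big(\|p\|_\infty+\|p_t\|_\infty\big).
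\]
\end{lem}

\begin{proof}
\emph{Step 1 (The amplitude is large outside a small set).}
The vector $(A,iS)^\top$ is propagated by $\Phi(\cdot,\cdot,i\kappa)$. By \eqref{Phi} and \eqref{AS}, $r=(A^2+S^2)^{1/2}\ge\kappa^{1/2}/C$ on $[0,\ell]$. Write $A=r\cos\vartheta$ and $S=r\sin\vartheta$. Then
\[
\vartheta'=\kappa\big(\rho\cos^2\vartheta+G^{-1}\sin^2\vartheta\big)\in[\kappa/K,\kappa K].
\]
A change of variables shows that $\{\xi:|\cos\vartheta(\xi)|\le e\}$ has measure at most $Ce$ for every $e>0$. So $\{\xi:|A(\xi)|<\kappa^{1/4}\}$ has measure at most $C\kappa^{-1/4}$.

\emph{Step 2 (Removal of $\tilde v$).}
Let $F$ be the selection in Definition~\ref{def:F}. Put $f_0(\xi,t)=-F(\xi,A(\xi)\sin\kappa t)$ and $L=\kappa^{1/20}$. By Step~1 and Chebyshev's inequality, the subset of $(0,\ell)\times I$ on which $|A|<\kappa^{1/4}$ or $|\tilde v|>L$ has measure at most $C(1+N^2)\kappa^{-1/10}$. On this set we use $|f-f_0|\le2D$.

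Now fix $\xi$ with $|A(\xi)|\ge\kappa^{1/4}$. For $j\in\mathbb Z$ let
\[
I_j=[jL,(j+1)L),\qquad o_j=\diam F_d(\xi,I_{j-1}\cup I_j\cup I_{j+1}).
\]
Splitting the indices modulo $3$ gives $\sum_jo_j\le6D$. If $A(\xi)\sin\kappa t\in I_j$ and $|\tilde v(\xi,t)|\le L$, then $|f-f_0|\le o_j$ at $(\xi,t)$. In one period, the sine function spends a time at most $C\sqrt e$ in any interval of length $e$. Therefore
\[
\big|\{t\in I:A(\xi)\sin\kappa t\in I_j\}\big|\le C\big(L/|A(\xi)|\big)^{1/2}\le C\kappa^{-1/10}
\]
for all $j$. Summing over $j$ and integrating over $\xi$, we obtain
\[
\|f-f_0\|_{L^1((0,\ell)\times I)}\le CD(1+N^2)\kappa^{-1/10}.
\]

\emph{Step 3 (Averaging).}
Let $\bar f(\xi)$ be the mean of $f_0(\xi,\cdot)$ over a period. A shift by half a period changes the sign of $\sin\kappa t$, so $|\bar f|\le a$ by Definition~\ref{def:F}(ii). The function $f_0-\bar f$ has a primitive in $t$ that is bounded by $4\pi D/\kappa$. Integration by parts bounds $|\iint(f_0-\bar f)p|$ by $CD\kappa^{-1}(\|p\|_\infty+\|p_t\|_\infty)$. Together with Step~2 this proves the lemma.
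\end{proof}

We allow the actual string to differ from the one used in the design. The symbols $\omega$, $g$, $\lambda_*$, $x[\cdot]$, $x^*$ and $A$ continue to refer to the latter. With $C_0$ from Lemma~\ref{lem:side}, put
\begin{equation}\label{Lambda}
B=C_0\big(R+D\sqrt\ell+M+1\big),\qquad \Lambda=B+\|\yref\|_\infty+\lambda_*+1 .
\end{equation}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $0\le a\le D$, $M>0$, $R\ge0$, $T>5\omega$ and $\yref\in W^{1,\infty}(\R_{\ge0})$. For every $\varepsilon>0$ there are $h$, $\kappa$ and $\delta>0$ with the following property. Apply \eqref{FC} to any string $(\tilde\rho,\tilde G,\tilde J)$ that satisfies Assumption~\ref{ass} with the same $K$ and
\[
\|\tilde\rho-\rho\|_{L^2}+\|\tilde G^{-1}-G^{-1}\|_{L^2}+|\tilde J-J|\le\delta .
\]
Then, for all $F_d\in\mathcal F(D,a)$, every solution with $\|x(0)\|\le R$ satisfies:
\begin{enumerate}[label=(\roman*)]
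\item $\|x(t)\|$, $|w(t)|$, $\|u\|_{L^2(t-1,t)}$ and $\|z\|_{L^2(t-1,t)}$ are bounded, uniformly in $t$ and in the solution;
\item $|y(t)-\yref(t)|\le\Lambda-1+\varepsilon$ for $t\ge0$;
\item $|y(t)-\yref(t)|\le\lambda_*+\varepsilon$ for $t\ge T$.
\end{enumerate}
\end{thm}

\begin{proof}
We will choose first $h$, then $\kappa$, then $\delta$. The constants $C_1$, $C_h$ and $C_{h,\kappa}$ may depend on the data of the theorem and on the indicated parameters. They do not depend on $\delta$, the actual string, $F_d$ or the solution. Let $\tilde H=\diag(\tilde\rho,\tilde G^{-1},\tilde J)$.

\emph{Step 1 (Boundedness).}
Put $\hat x=x-x[\eta]$. Since $\eta=0$ on $(-\infty,\omega]$, we have $\hat x(0)=x(0)$. By \eqref{FC}, $\hat x$ is a motion of the actual string with
\[
\hat z=\zeta,\qquad\hat w=0,\qquad\hat b=(f,0,d)+r,\qquad r=(H-\tilde H)\,\partial_tx[\eta].
\]
Let $n(t)=\sup_{0\le s\le t}(\|\hat x(s)\|+\|\zeta\|_{L^2(s-1,s)})$, which is finite. By \eqref{supp}, the $C^3$-norm of $\eta$ on $(-\infty,t+\omega+h]$ is at most $C_{h,\kappa}(1+n(t))$. By \eqref{flat}, $\|r\|\le C_{h,\kappa}\delta(1+n(t))$ on $[0,t]$. Lemma~\ref{lem:side}(b) gives
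\[
n(t)\le B-C_0+C_{h,\kappa}\delta\,(1+n(t)).
\]
For $\delta$ small in terms of $h$ and $\kappa$, it follows that
\begin{equation}\label{bounds}
n(t)\le B,\qquad\|r(t)\|\le C_{h,\kappa}\delta\le1\qquad\text{for all }t .
\end{equation}
Together with \eqref{flat} this proves (i). Note that $B$ does not depend on $h$ or $\kappa$.

\emph{Step 2 (The prediction error).}
The function $x^*$ is also a motion of the actual string, with $w^*=k$ and forcing $(0,0,m)+(\tilde H-H)\partial_tx^*$. The last term has norm at most $C_h\delta$ and is supported in $[0,3\omega+2h]$. Apply Lemma~\ref{lem:basic}(c) to $\hat x$ and $x^*$ at a time $t\ge3\omega+2h$. The left-hand side vanishes, since $x^*(0)=x^*(t)=0$. With \eqref{bounds} we obtain
\begin{equation}\label{pred}
\Big|(m*\hat y-k*\zeta)(t)-(\beta*d)(t)-\int_{t-3\omega-2h}^t\int_0^\ell f(\xi,s)\,v^*(\xi,t-s)\,d\xi\,ds\Big|\le C_{h,\kappa}\delta .
\end{equation}

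\emph{Step 3 (The distributed friction).}
Let $t\ge T-h$. Then $I=[t-3\omega-2h,t]$ lies in $[2\omega+h,\infty)$. For $s\in I$ we therefore have
\[
v(\xi,s)=A(\xi)\sin\kappa s+\tilde v(\xi,s),\qquad\tilde v=\hat v+v[\eta_0],
\]
where $\eta_0=\chi(\cdot-T+h)(m*\yref-k*\zeta)$. By \eqref{bounds} and \eqref{flat}, $\|\tilde v(\cdot,s)\|_{L^2}\le C_h$, independently of $\kappa$. Apply Lemma~\ref{lem:dither} with $p(\xi,s)=v^*(\xi,t-s)$. By \eqref{mean}, $\iint\bar fp=\int_0^\ell\bar f\cdot\int\beta$. So \eqref{pred} gives
\[
|(m*\hat y-k*\zeta)(t)|\le|(\beta*d)(t)|+a\ell\Big|\int\beta\Big|+C_h\kappa^{-1/10}+C_{h,\kappa}\delta .
\]

\emph{Step 4 (The tracking error).}
By \eqref{bounds} and Lemma~\ref{lem:basic}(d), and since $\yref$ is Lipschitz, $|\hat y-m*\hat y|+|\yref-m*\yref|\le C_1\sqrt h$ for $t\ge h$. Hence $e=\hat y-\yref+m*\yref-k*\zeta$ satisfies
\begin{equation}\label{final}
|e(t)|\le|(\beta*d)(t)|+a\ell\Big|\int\beta\Big|+C_1\sqrt h+C_h\kappa^{-1/10}+C_{h,\kappa}\delta,\qquad t\ge T-h .
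\end{equation}
We have $|\beta*d|\le M\|\beta\|_{L^1}$. By \eqref{beta} we can choose $h$, then $\kappa$, then $\delta$ so that $|e(t)|+\kappa^{-1/2}\le\lambda_*+\varepsilon$ for $t\ge T-h$. Finally, $y=\hat y+\eta$ gives
\[
y-\yref=(1-\chi_T)(\hat y-\yref)+\chi_T\,e+\chi(\cdot-\omega)\,\kappa^{-1/2}\sin(\kappa\,\cdot),\qquad\chi_T=\chi(\cdot-T+h).
\]
Here $|\hat y|\le B$, while $\chi_T$ takes values in $[0,1]$, vanishes up to time $T-h$ and equals $1$ from time $T$ on. This proves (ii) and (iii).
\end{proof}

The actual string in Theorem~\ref{thm:upper} may have a slightly different travel time and slightly displaced joints. Since $\Lambda$ does not depend on $\varepsilon$, we obtain the main result.

\begin{thm}[Feasible funnels]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $0\le a\le D$, $M>0$, $R\ge\sqrt\ell\,\min\{M,a\ell\}$, $T>5\omega$ and $\yref\in W^{1,\infty}(\R_{\ge0})$. Let $\psi\ge\Lambda$ on $[0,T]$, with $\Lambda$ as in \eqref{Lambda}. Then $\psi$ is a feasible funnel for the class $\mathcal F(D,a)$ if, and only if,
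\[
\inf_{t\ge T}\psi(t)>M\int_0^{2\omega}|g|+\min\{M,a\ell\}\,\Big|\int_0^{2\omega}g\Big| .
\]
In this case the funnel is maintained by \eqref{FC}, with the bounds and the robustness of Theorem~\ref{thm:upper}. The same equivalence holds for the subclass of smooth monotone laws in $\mathcal F(D,a)$.
\end{thm}

\begin{proof}
If $\psi$ is feasible with margin $\varepsilon$, then Proposition~\ref{prop:lower}(a) gives $\psi(t)\ge\lambda_*+\varepsilon$ for all $t\ge T$. The laws used there are constant, so they are smooth and monotone. Conversely, apply Theorem~\ref{thm:upper} with $\varepsilon=\frac12\min\{1,\inf_{t\ge T}\psi(t)-\lambda_*\}$.
\end{proof}

\section{Coefficients of unbounded variation}\label{sec:rough}

The open-loop theory of \cite{BGMR} covers all measurable coefficients with positive upper and lower bounds. Theorem~\ref{thm:upper} covers those that are Lipschitz. It fails already for log-Lipschitz coefficients, even if the bit torque is known in advance.

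\begin{thm}\label{thm:rough}
Let $\ell=J=1$ and $M>0$. There are a function $q$ with
\[
|q(\xi)-q(\xi')|\le{\rm const}\cdot r\log(1/r)\qquad\text{for }0<r=|\xi-\xi'|\le1/3
\]
and a continuous $d$ with $|d|\le M$ such that the following holds for $\rho=G=e^q$ and $f=0$. Every motion on $\R_{\ge0}$ with $\sup_t\|u\|_{L^2(t,t+1)}<\infty$ has unbounded bit velocity.
\end{thm}

\begin{proof}
We take $q=\sum_{n\ge1}q_n$, where
\[
q_n(\xi)=\frac{L_n}{\nu_n}\sin(2\nu_n\xi)\,\mathbf 1_{[0,1/2]}(\xi),\qquad L_n=8\log\nu_n,\qquad\nu_n\in\pi\mathbb N,\quad\nu_{n+1}\ge\nu_n^2 .
\]
Then $|q(\xi)-q(\xi')|\le2\sum_nL_n\min\{r,1/\nu_n\}$. This gives the stated modulus, because $L_n$ increases and $L_n/\nu_n$ decreases at least geometrically.

\emph{Step 1 (Eigenfrequencies).}
Let $\fA_0$ be the restriction of $H^{-1}\fA$ to $\{\sigma(0)=0\}$. It is skew-adjoint and has compact resolvent. Fix a nonzero $\theta\in C_c^\infty(1/2,1)$ and put $c_0=\|\theta'\|_{L^2}/\|\theta\|_{L^2}$. For real $\nu$ and $x=(\theta e^{i\nu\xi},\theta e^{i\nu\xi},0)$ we have $\|(\fA_0-i\nu)x\|=c_0\|x\|$, also in the energy norm. So, whatever the $\nu_n$ are, $\fA_0$ has an eigenvalue $i\kappa_n$ with $|\kappa_n-\nu_n|\le c_0$. We will take the $\nu_n$ so large that the $\kappa_n$ are positive and distinct.

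\emph{Step 2 (Choice of the $\nu_n$).}
Let $(A,S)$ solve the differential equations in \eqref{AS}, now with $(A,S)(0)=(1,0)$. We claim that the $\nu_n$ can be chosen so that
\begin{equation}\label{growth}
A(1)^2+S(1)^2\ge16^n(1+\kappa^2)\qquad\text{whenever }|\kappa-\nu_n|\le c_0 .
\end{equation}
Suppose that $q_1,\dots,q_{n-1}$ are fixed, with sum $q^-$. Consider the string given by $q^-+q_n$, and write $\nu=\nu_n$, $L=L_n$ and $\Delta=\kappa-\nu$. The function $P=e^{-i\nu\xi}(Z^{1/2}A+iZ^{-1/2}S)$ has constant modulus on $[1/2,1]$. On $[0,1/2]$ it solves
\[
P'=i\Delta P+\big(\tfrac L2+\gamma'\big)\overline P,\qquad\gamma(\xi)=\frac12\int_0^\xi\big(Le^{-4i\nu s}+(q^-)'(s)e^{-2i\nu s}\big)\,ds .
\]
As $\nu\to\infty$, integration by parts gives $\gamma=O(L/\nu)$. Hence $P_1=P-\gamma\overline P$ satisfies
\[
P_1'=i\Delta P_1+\tfrac L2\overline{P_1}+O(L^2/\nu)|P_1|,\qquad P_1(0)=1,
\]
uniformly for $|\Delta|\le c_0$. Let $P_0$ be the solution without the error term. With $\alpha=(L^2/4-\Delta^2)^{1/2}\ge L/2-c_0$, we have
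\[
\re P_0=\cosh\alpha\xi+\frac L{2\alpha}\sinh\alpha\xi\ge e^{\alpha\xi}.
\]
The unperturbed equation increases moduli at most at the exponential rate $L/2$. Gronwall's lemma therefore gives $|P_1-P_0|\le e^{L/4}(e^{O(L^2/\nu)}-1)$ on $[0,1/2]$. Since $e^{L/4}=\nu^2$, we get $|P(1)|\ge\frac12e^{-c_0/2}\nu^2$ for large $\nu$.

So \eqref{growth} holds strictly for $q^-+q_n$ if $\nu_n$ is large. The corresponding strict inequalities for smaller indices persist, because $\|q_n\|_\infty\to0$ as $\nu_n\to\infty$ and $(A,S)$ depends continuously on $\kappa$ and on $q\in C[0,1]$. Induction and passage to the limit prove \eqref{growth} for $q$.

At $\kappa=\kappa_n$, the eigenvector is a multiple of $(A,iS,A(1))$, and the bit equation gives $S(1)=-\kappa_nA(1)$. Thus $|A(1)|\ge4^n$.

\emph{Step 3 (Resonance).}
Let $d(t)=M\sum_n2^{-n}\cos\kappa_nt$. Suppose that a motion has bounded $y$ and $U=\sup_t\|u\|_{L^2(t,t+1)}<\infty$. Define
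\[
(v_s,\sigma_s)^\top=\Phi(\cdot,0,s)(1,0)^\top,\qquad p_s=(v_s,-\sigma_s,v_s(1)),\qquad N(s)=\sigma_s(1)+sv_s(1).
\]
By Step~2, $N(i\kappa_n)=0$ and $|v_{i\kappa_n}(1)|\ge4^n$. Extend $\langle\cdot,\cdot\rangle$ bilinearly and put $\Pi_s(t)=\langle Hx(t),p_s\rangle$. As $\fA p_s=-sHp_s+(0,0,N(s))$, identity \eqref{green} gives
\[
\dot\Pi_s=s\Pi_s-N(s)y-u+v_s(1)d .
\]
The motion $e^{t\fA_0}\Sigma p_s$ has zero top torque and is bounded in $X_1$. Use it as the second motion in Lemma~\ref{lem:basic}(c), where $w^**z-w*z^*=u^**z-u*z^*$. This gives $\Pi_s(t)=O(1+t)$. Hence, for $\re s>0$,
\[
\int_0^\infty e^{-st}\big(u+N(s)y-v_s(1)d\big)\,dt=\Pi_s(0).
\]
Put $s=r+i\kappa_n$, multiply by $r$ and let $r\downarrow0$. The terms with $y$ and $\Pi_s(0)$ tend to zero. Moreover, $r\int_0^\infty e^{-st}d(t)\,dt\to M2^{-n-1}$ and $\limsup r|\int_0^\infty e^{-st}u(t)\,dt|\le U$. So $U\ge M2^{n-1}$ for every $n$, a contradiction.
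\end{proof}

\section{Examples}\label{sec:examples}

If $Z$ is constant, then no wave returns to the bit before time $2\omega$. Until then $\sigma^g(\ell,\cdot)=Zg$, so $g(t)=J^{-1}e^{-Zt/J}$. For the uniform string of \cite[Sec.~4]{BGMR} the limit is therefore
\[
\lambda_*=\frac{M+\min\{M,a\ell\}}{Z}\,\big(1-e^{-2Z\omega/J}\big).
\]

The second example is dry friction in rock of varying strength:
\begin{equation}\label{dry}
d(t)\in-\mu(t)\Sgn y(t),\qquad|\mu(t)-\mu_0|\le M\le\mu_0 ,
\end{equation}
where $\mu_0$ is known and $\mu$ is an unknown measurable function. A funnel centered at a speed $\Omega>0$ excludes sticking exactly when it lies in $(0,2\Omega)$. In this sense $\lambda_*$ is the critical speed for stick-slip.

\begin{cor}
Let Assumption~\ref{ass} hold, let $a=0$ and $T'>7\omega$, and replace the condition $|d|\le M$ by \eqref{dry}. If $\Omega>\lambda_*$, then there is a controller under which every solution with $F_d\in\mathcal F(D,0)$ and $\|x(0)\|\le R$ satisfies $0<y(t)<2\Omega$ for $t\ge T'$. If $\Omega\le\lambda_*$, this fails for every controller whose closed loop has a solution on $[0,T']$ with $F_d=0$ and $x(0)=0$.
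\end{cor}

\begin{proof}
Add $\mu_0$ to $\sigma$, $u$ and $d$. Then $|d|\le M'=2\mu_0+M$ at all times, and $|d|\le M$ whenever $y>0$.

Let $\lambda_*+\varepsilon<\Omega$. Choose $T>5\omega$ and $T''\in(T+2\omega,T')$. Let $\yref\ge\Omega$ be a Lipschitz function equal to $\Omega M'/M$ on $[0,T'']$ and to $\Omega$ on $[T',\infty)$. Repeat the proof of Theorem~\ref{thm:upper}, with $M'$ and $R+\mu_0\sqrt\ell$ in the definition of $B$, and with $T+2\omega+2h\le T''$. By \eqref{final}, the error at any $t\ge T$ is at most $(\lambda_*+\varepsilon)M'/M$. So $y>0$ on $[T,T'']$. Again by \eqref{final}, the error is at most $\lambda_*+\varepsilon$ if $y>0$ on $[t-2\omega-2h,t)$. Hence $y$ has no first zero after $T''$, and $|y-\Omega|<\Omega$ from $T'$ on.

Conversely, suppose that a controller has the stated property. Continue the given solution to $t=T'+2\omega$ with the torques $d=\pm M\sgn g(t-\cdot)$. Both continuations are solutions as long as $y>0$. By the stated property they cannot reach $y=0$, so they stay in $(0,2\Omega)$. By \eqref{pm}, their bit velocities at time $t$ differ by $2\lambda_*$. Thus $\Omega>\lambda_*$.
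\end{proof}

\section{Conclusion}\label{sec:concl}

For a known string with impedance of bounded variation, formula \eqref{lambda} is the exact limit of accuracy of surface control after any time $T>5\omega$. It is set by the uncertain bit torque and the asymmetry of the distributed friction, and not by the size of the latter. For time-varying bit torque, the results also address both questions left open in \cite{BGMR}. Variable coefficients can be handled if the impedance has bounded variation, but not in general with bounded torque. Sufficiently small errors in the travel time are tolerated.

The lower bound and the counterexample use the time dependence of the bit torque. They make no claim about a fixed law $d=-F_e(y)$, which a controller might learn. We have not determined the optimal funnel before time $T$. Finally, the torque used by \eqref{FC} becomes large, and the tolerance $\delta$ small, as the funnel approaches $\lambda_*$. The narrowest funnel under a given torque limit remains to be found.

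\begin{thebibliography}{99}

\bibitem{BBHR} T.~Berger, L.~N. Bikas, J.~Hachmeister, G.~A. Rovithakis, Prescribed performance control of uncertain higher relative degree nonlinear systems in the presence of delays, arXiv:2509.08601.

\bibitem{BGMR} T.~Berger, T.~Govindaraj, P.~Mitra, T.~Reis, Analysis and funnel control for nonlinear drill strings, arXiv:2605.12032.

\bibitem{survey} T.~Berger, A.~Ilchmann, E.~P. Ryan, Funnel control -- a survey, \emph{Annu. Rev. Control} 60 (2025), 101024.

\bibitem{BPK} D.~Bresch-Pietri, M.~Krsti\'c, Output-feedback adaptive control of a wave PDE with boundary anti-damping, \emph{Automatica} 50 (2014), 1407--1415.

\bibitem{CZ} C.~Castro, E.~Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, \emph{Arch. Ration. Mech. Anal.} 164 (2002), 39--72.

\bibitem{CoxZ} S.~Cox, E.~Zuazua, The rate at which energy decays in a string damped at one end, \emph{Indiana Univ. Math. J.} 44 (1995), 545--573.

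\bibitem{DO} M.~A. Dahleh, Y.~Ohta, $L^1$ sensitivity minimization for plants with commensurate delays, \emph{Math. Control Signals Systems} 5 (1992), 281--293.

\bibitem{DGB} Y.~Dong, Z.~Guo, T.~Berger, Prescribed-performance tracking under limited and degraded actuation, arXiv:2611.40837.

\bibitem{FZ} F.~Fanelli, E.~Zuazua, Weak observability estimates for 1-D wave equations with rough coefficients, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 32 (2015), 245--277.

\bibitem{FCZ} E.~Fern\'andez-Cara, E.~Zuazua, On the null controllability of the one-dimensional heat equation with BV coefficients, \emph{Comput. Appl. Math.} 21 (2002), 167--190.

\bibitem{HR1} A.~Hastir, T.~Reis, Prescribed-performance position tracking for infinite-dimensional passive systems, arXiv:2608.10940.

\bibitem{HR2} A.~Hastir, T.~Reis, Safety-constrained position tracking of a flexible transmission system, arXiv:2610.31061.

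\bibitem{IRS} A.~Ilchmann, E.~P. Ryan, C.~J. Sangwin, Tracking with prescribed transient behaviour, \emph{ESAIM Control Optim. Calc. Var.} 7 (2002), 471--493.

\bibitem{MR} C.~A. Micchelli, T.~J. Rivlin, A survey of optimal recovery, in: \emph{Optimal Estimation in Approximation Theory}, Plenum, New York, 1977, 1--54.

\bibitem{Mirkin} L.~Mirkin, On the dead-time compensation from $L^1$ perspectives, \emph{IEEE Trans. Automat. Control} 51 (2006), 1069--1073.

\bibitem{Sagert} C.~Sagert, F.~Di Meglio, M.~Krsti\'c, P.~Rouchon, Backstepping and flatness approaches for stabilization of the stick-slip phenomenon for drilling, \emph{IFAC Proc. Vol.} 46(2) (2013), 779--784.

\bibitem{SZ} Y.~Sara\c c, E.~Zuazua, Sidewise profile control of 1-d waves, arXiv:2101.00473.

\bibitem{TJ} A.~Terrand-Jeanne, V.~Andrieu, M.~Tayakout-Fayolle, V.~Dos Santos Martins, Regulation of inhomogeneous drilling model with a P-I controller, \emph{IEEE Trans. Automat. Control} 65 (2020), 58--71.

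\bibitem{Thomsen} J.~J. Thomsen, Using fast vibrations to quench friction-induced oscillations, \emph{J. Sound Vib.} 228 (1999), 1079--1102.

\bibitem{VFP} N.~Vanspranghe, F.~Ferrante, C.~Prieur, Velocity stabilization of a wave equation with a nonlinear dynamic boundary condition, arXiv:2208.14014.

\bibitem{ZS} G.~Zames, N.~A. Shneydor, Dither in nonlinear systems, \emph{IEEE Trans. Automat. Control} 21 (1976), 660--667.

\end{thebibliography}
\end{document}
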